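# NEARLY PARAMETRIC SURVIVAL FUNCTION ESTIMATION IN THE MULTIPLICATIVE CENSORING MODEL WITH A MOVING ORIGIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under multiplicative censoring of a real random variable, the survival function can be estimated at the parametric rate at the origin, but more slowly elsewhere. We ask whether this advantage extends to all points at once if the origin changes with each observation. We thus observe $T_i$ and $Y_i=T_i+U_i(X_i-T_i)$, where $X_i$ has unknown density $f$ and $U_i\in(0,1)$. Let the $T_i$ be drawn independently from a known density, continuous and positive on an open interval where $f$ is $\beta$-Hölder. At each point of this interval, explicit kernel estimators have quadratic risk $O(\log^2n/n)$ for the survival function and $O((\log n/n)^{\beta/(\beta+1)})$ for the density. They do not use the law of $U_i$, which need only have a bounded conditional density given $X_i$. When $U_i$ is uniform and independent of $X_i$, these rates are optimal wherever $f>0$, and the survival function estimator attains the exact local minimax constant. In that case we also treat the integrated risk on a compact subinterval where $f>0$. No sequential choice of origins improves the rates, and we find the best constant for the survival function over all such choices.

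**Keywords.** Exact minimax constant. Kernel estimators. Multiplicative censoring model. Sequential design. Unknown noise distribution.

**AMS subject classifications.** 62G07 - 62G20 - 62N01 - 62L05

## 1. Introduction

This paper is about the model
$$Y_i=T_i+U_i(X_i-T_i),\qquad i=1,\dots,n. \tag{1}$$
The pairs $(X_i,U_i)$ are *i.i.d.*, $X_i$ is real valued with unknown density $f$ and survival function $\bar F$, and $U_i\in(0,1)$. We observe $(T_i,Y_i)_{1\le i\le n}$. Each $X_i$ is thus shrunk by a random factor towards a known point $T_i$, which we call its *origin*. We use two assumptions on the noise, the first being a special case of the second.

**(U1)** $U_i$ is uniform on $(0,1)$ and independent of $X_i$.

**(U2)** Given $X_i$, the variable $U_i$ has a density on $(0,1)$ bounded by a constant $D$. This density and $D$ are unknown.

Under (U1) and with $T_i\equiv0$, Model (1) is the multiplicative censoring model of Vardi (1989). Brunel, Comte and Genon-Catalot (2016) studied it for real valued $X_i$. For $f$ with Hölder regularity $\beta$ and $x\ne0$, they obtained the minimax quadratic risks $n^{-2\beta/(2\beta+3)}$ for $f(x)$ and $n^{-(2\beta+2)/(2\beta+3)}$ for $\bar F(x)$. Other known noise laws have since been treated with Laguerre bases by Belomestny *et al.* (2016), and with the Mellin transform by Belomestny and Goldenshluger (2020) and Brenner Miguel *et al.* (2021, 2023). Away from $0$, the rates deteriorate as the noise gets smoother. Under (U2) alone, $f$ is not even identifiable when $T_i\equiv0$, since $XU=(2X)(U/2)$.

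Brunel *et al.* also noticed that $\bar F(0)$ can be estimated at the parametric rate, because censoring preserves signs. Our question is whether *this gain can be obtained at all points simultaneously by moving the origin*. Signs alone do not achieve it. The pairs $(T_i,\mathbb 1_{Y_i>T_i})$ are current status data, that is, a binary regression with regression function $\bar F$, and they give back the two rates above.

We show that the answer is nevertheless positive, up to a logarithmic factor that we determine exactly. For origins with a continuous positive density $w$, the minimax quadratic risks under (U1) are as follows.

| | fixed origin, $x\neq0$ | moving origin |
|---|---|---|
| $\bar F(x)$ | $n^{-(2\beta+2)/(2\beta+3)}$ | $\dfrac{f(x)}{16\pi^2(\beta+1)^2w(x)}\,\dfrac{\log^2n}{n}$ |
| $f(x)$ | $n^{-2\beta/(2\beta+3)}$ | $(\log n/n)^{2\beta/(2\beta+2)}$ |

The upper right entry is an exact local asymptotic equivalent when $f(x)>0$, and the others are orders of magnitude. The degree of ill-posedness thus drops from $1$ to $1/2$. The key is the following identity. If $Y(t)=t+U(X-t)$ and $X\neq x$, then
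$$\mathbb 1_{X>x}=\frac12+\frac1{2\pi^2}\lim_{A\to\infty}\int_{x-A}^{x+A}\log\left|\frac{Y(t)-x}{Y(t)-t}\right|\frac{dt}{t-x}. \tag{2}$$
It holds for *each* value of $U\in(0,1)$, without averaging. Our estimators therefore do not involve the noise law, and they keep their rates under (U2).

We have not found these questions studied for Model (1), but several lines of work are related. With a constant $U_i$, (1) is the anchoring model of Herriges and Shogren (1996), in which a respondent's valuation is pulled towards a proposed amount. It is also a random coefficient regression, with intercept $U_iX_i$ and slope $1-U_i$. In such regressions the joint density of the coefficients is estimated by Radon inversion, at nonparametric rates (Beran *et al.* (1996), Hoderlein *et al.* (2010)). A bounded slope makes $t\mapsto e^{i\xi Y(t)}$ band-limited, a fact exploited by Gaillac and Gautier (2022). Formally, our inversion formula combines this fact with the formula of Gil-Pelaez (1951); we give a direct proof. That the least noisy observations can govern a deconvolution rate is known from Delaigle and Meister (2008). Lastly, ill-posedness of degree $1/2$ occurs in Wicksell's problem, where the risk is of order $\log n/n$ and the regularity enters only the constant (Groeneboom and Jongbloed (1995), Golubev and Levit (1998)).

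Section 2 defines the estimators and studies their pointwise risk. Section 3 deals with the integrated risk and the choice of the origins. Proofs are in Section 4, and classical tools are recalled in Section 5.

## 2. Kernel estimation with random origins

We fix a bounded open interval $I$, an interval $[a,b]\subset I$, possibly a single point, and $\delta\in(0,1]$ such that $[a-3\delta,b+3\delta]\subset I$. We set $Z_i=Y_i-T_i$ and take $n\ge3$. We write $\|\cdot\|$ for the $\mathbb L^2(\mathbb R)$-norm, $\star$ for convolution, and $u^*(\xi)=\int e^{i\xi s}u(s)ds$. Throughout this section we assume:

**(T)** The $T_i$ are *i.i.d.* and independent of $(X_j,U_j)_{j\le n}$. Their density $w$ is known, and is continuous and positive on $I$.

### 2.1. An inversion formula

Identity (2) uses origins on the whole line. To localize it, we embed it in the family
$$\psi_\lambda(s,z)=\frac{\cos\lambda s}{2\pi^2s}\log\Big|1+\frac sz\Big|+\frac{\sin\lambda s}{4\pi s}\big(\operatorname{sgn}z+\operatorname{sgn}(z+s)\big),\qquad\lambda\in\mathbb R,$$
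and use a convolution power kernel as a window. Let $k_m$ be the density of the mean of $m$ independent uniform variables on $[-1,1]$. Set
$$m=2\lceil\log n\rceil,\qquad L=\frac{em}{\delta},\qquad W(s)=\frac{k_m(s/\delta)}{k_m(0)},\qquad\Psi(s,z)=W(s)\psi_L(s,z).$$
Note that $\Psi(s,z)=0$ for $|s|\ge\delta$.

**Proposition 2.1.** *For all $v\ne0$, $u\in(0,1)$ and $\lambda\ge0$,*
$$\lim_{A\to\infty}\int_{-A}^A\psi_\lambda(s,u(v-s))\,ds=\tfrac12\operatorname{sgn}v, \tag{3}$$
$$\Big|\int\Psi(s,u(v-s))\,ds-\tfrac12\operatorname{sgn}v\Big|\le\frac2{n^2}. \tag{4}$$

Identity (2) is (3) with $\lambda=0$ and $v=X-x$.

### 2.2. Definition of the estimators

Let $\beta>0$ and let $\ell$ be the largest integer strictly less than $\beta$. Let $K$ be an even $C^1$ function supported in $[-1,1]$, with $\int K=1$ and $\int s^jK(s)ds=0$ for $1\le j\le\ell+1$. Put $K_h=h^{-1}K(\cdot/h)$. For $0<h\le\delta$, define
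$$\hat{\bar F}_0(x)=\frac12+\frac1n\sum_{i=1}^n\frac{\Psi(T_i-x,Z_i)}{w(T_i)},\qquad\hat{\bar F}_h=K_h\star\hat{\bar F}_0,\qquad\hat f_h=-\hat{\bar F}_h{}'. \tag{5}$$

### 2.3. Pointwise risk

Let $\Sigma$ be the set of densities $f$ on $\mathbb R$ such that
$$\|f\|_{(\beta)}:=\max_{j\le\ell}\sup_I|f^{(j)}|+\sup_{x\ne x'\in I}\frac{|f^{(\ell)}(x)-f^{(\ell)}(x')|}{|x-x'|^{\beta-\ell}}\le R.$$
Nothing is required outside $I$. In particular, there is no moment condition.

**Proposition 2.2.** *Assume* (T) *and* (U2). *For $f\in\Sigma$, $x\in[a,b]$ and $n^{-1}\le h\le\min(\delta,\log^{-2}n)$,*
$$\mathbb E\big(\hat{\bar F}_h(x)-\bar F(x)\big)^2\le C\Big(h^{2\beta+2}+\frac{\log^2n}n\Big), \tag{6}$$
$$\mathbb E\big(\hat f_h(x)-f(x)\big)^2\le C\Big(h^{2\beta}+\frac{\log n}{nh^2}\Big), \tag{7}$$
*where $C$ depends only on $\beta,R,D,K,w,a,b,\delta$. If the conditional density of $U_i$ is at most $Du^\gamma$ for some $\gamma>0$, one factor $\log n$ can be removed from each bound, with $C$ depending also on $\gamma$.*

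With $h=n^{-1/2}$, the survival function estimator has risk $O(\log^2n/n)$, and this bandwidth does not depend on $\beta$. With
$$h_n=(\log n/n)^{1/(2\beta+2)},$$
the density estimator has risk $O((\log n/n)^{\beta/(\beta+1)})$. The bandwidth $h_n$ also gives the best constant for $\bar F$. Set
$$c_\beta=\frac1{16\pi^2(\beta+1)^2}.$$

**Theorem 2.1.** *Assume* (T) *and* (U1). *Uniformly in $f\in\Sigma$ and $x\in[a,b]$,*
$$\mathbb E\big(\hat{\bar F}_{h_n}(x)-\bar F(x)\big)^2=\Big(c_\beta\frac{f(x)}{w(x)}+o(1)\Big)\frac{\log^2n}n.$$

The matching lower bounds hold on every neighborhood $\mathcal V_\varepsilon(f_0)=\{f\in\Sigma:\|f-f_0\|_{(\beta)}\le\varepsilon\}$.

**Theorem 2.2.** *Assume* (T) *and* (U1). *Let $x_0\in I$, and let $f_0$ be a density with $\|f_0\|_{(\beta)}<R$ and $f_0(x_0)>0$. For every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\frac n{\log^2n}\inf_{\hat S}\sup_{f\in\mathcal V_\varepsilon(f_0)}\mathbb E_f\big(\hat S-\bar F(x_0)\big)^2\ge c_\beta\frac{f_0(x_0)}{w(x_0)}, \tag{8}$$
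$$\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{\frac\beta{\beta+1}}\inf_{\hat f}\sup_{f\in\mathcal V_\varepsilon(f_0)}\mathbb E_f\big(\hat f-f(x_0)\big)^2>0, \tag{9}$$
*where the infima are over all estimators based on $(T_i,Y_i)_{i\le n}$.*

The competitors in (8) may use the fact that the noise is uniform, whereas (5) does not. So, under (U1), knowing the noise law brings no first-order gain for $\bar F$.

The bandwidth $h_n$ depends on $\beta$, and we do not study its data-driven choice. The remainder terms in the proof of Theorem 2.1 are smaller than the main term by logarithmic factors only, so the constant should not be read as an approximation for moderate $n$.

### 2.4. Estimation without a bandwidth

For the survival function, smoothing can be omitted altogether.

**Proposition 2.3.** *Assume* (T) *and* (U1). *If $f$ is continuous on $I$, $x\in[a,b]$ and $f(x)>0$, then*
$$\frac{\sqrt n}{\log n}\big(\hat{\bar F}_0(x)-\bar F(x)\big)\xrightarrow{\ d\ }\mathcal N\Big(0,\frac{f(x)}{16\pi^2w(x)}\Big).$$

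## 3. Global risk and choice of the origins

If a single point $x$ is of interest, taking $T_i\equiv x$ removes the logarithm. We now show that it cannot be removed on an interval, however the origins are placed.

A *sequential design* is a rule giving $T_i$ as a measurable function of $(T_j,Y_j)_{j<i}$ and of an auxiliary randomization. The randomization is independent of $(X_j,U_j)_{j\le n}$, and its law does not depend on $f$. The rule may depend on $n$. Deterministic designs and designs satisfying (T) are particular cases.

**Theorem 3.1.** *Assume* (U1) *and $a<b$.*

*(i) Let $f_0$ be a density, positive on $[a,b]$, with $\|f_0\|_{(\beta)}<R$. For every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\frac n{\log^2n}\,\inf\sup_{f\in\mathcal V_\varepsilon(f_0)}\mathbb E_f\int_a^b(\hat S-\bar F)^2\ge c_\beta\Big(\int_a^b\sqrt{f_0}\Big)^2, \tag{10}$$
$$\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{\frac\beta{\beta+1}}\inf\sup_{f\in\mathcal V_\varepsilon(f_0)}\mathbb E_f\int_a^b(\hat f-f)^2>0, \tag{11}$$
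*where the infima are over all sequential designs and all estimators.*

*(ii) There exist a two-stage design and an estimator $\hat S_n$ such that, uniformly in $f\in\Sigma$,*
$$\mathbb E_f\int_a^b(\hat S_n-\bar F)^2\le\Big[c_\beta\Big(\int_a^b\sqrt f\Big)^2+o(1)\Big]\frac{\log^2n}n.$$

In (ii), a pilot sample is used to choose $w$ nearly proportional to $\sqrt f$ on $[a,b]$. By Proposition 2.2, every design satisfying (T) already attains the rates in (10) and (11).

## 4. Proofs

Below, $C$ denotes a constant that may change from line to line and does not depend on $n$, $h$, $x$ or $f\in\Sigma$.

### 4.1. Proof of Proposition 2.1

As $\psi_\lambda(-s,-z)=-\psi_\lambda(s,z)$ and $W$ is even, we may assume $v>0$. Put $d_1=v$ and $d_2=uv/(1-u)$. For $z=u(v-s)$ and almost every $s$,
$$1+\frac sz=\frac{1+s/d_2}{1-s/d_1},\qquad\operatorname{sgn}z+\operatorname{sgn}(z+s)=2\,\mathbb 1_{(-d_2,d_1)}(s).$$
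For $s>0$, the values of the integrand in (3) at $s$ and $-s$ therefore add up to
$$p_\lambda(s)=\sum_{j=1}^2\Big[\frac{\cos\lambda s}{2\pi^2s}\log\Big|\frac{s+d_j}{s-d_j}\Big|+\frac{\sin\lambda s}{2\pi s}\mathbb 1_{s<d_j}\Big].$$
This function is bounded by $1+|\lambda|$ times an integrable function that does not depend on $\lambda$. Write $\operatorname{Si}(y)=\int_0^yr^{-1}\sin r\,dr$. By (24),
$$\int_0^\infty p_\lambda=\frac12+\frac1{2\pi}\sum_{j=1}^2\big[\operatorname{Si}(\lambda d_j)-\operatorname{Si}(|\lambda|d_j)\big].$$
This equals $1/2$ for $\lambda\ge0$, which proves (3). For $\lambda<0$ it differs from $1/2$ by at most $4/\pi$, since $|\operatorname{Si}|\le2$.

As $m\ge4$ is even, $k_m^*(\xi)=(m\sin(\xi/m)/\xi)^m$ is nonnegative and integrable. Hence $k_m(0)=\max k_m\ge1/2$, and $W(s)=\mathbb E\,e^{is\eta/\delta}$, where $\eta$ has the even density $k_m^*/(2\pi k_m(0))$. This density is at most $\pi^{-1}(m/|\xi|)^m$. Consequently,
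$$\mathbb P(\eta<-em)\le\frac{m\,e^{1-m}}{\pi(m-1)}\le\frac{4e}{3\pi n^2},\qquad\mathbb E|\eta|\le Cm.$$
By the symmetry of $\eta$, we have $\Psi=\mathbb E\,\psi_{L+\eta/\delta}$. By Fubini's theorem, the integral in (4) equals $\mathbb E\int_0^\infty p_{L+\eta/\delta}$. It thus differs from $1/2$ by at most $(4/\pi)\mathbb P(\eta<-em)\le2n^{-2}$. □

The same representation of $W$ gives
$$W(0)=1,\qquad|W|\le1,\qquad|W'|\le CL. \tag{12}$$

### 4.2. Preliminary bounds

For a function $\chi$, set
$$A\chi(t,z)=\int_{|z|}^\infty\chi(t+r\operatorname{sgn}z)\frac{dr}r.$$
Let $g(\cdot\,|t)$ be the density of $U_1(X_1-t)$. Under (U1), $g(z|t)=Af(t,z)$. Under (U2), the integrand of $Af$ is multiplied by the conditional density of $U_1$ at $|z|/r$. Splitting the integral at $r=\delta$, we get, for $t\in[a-2\delta,b+2\delta]$,
$$g(z|t)\le C\bar g(z),\qquad\bar g(z):=\log^+\frac1{|z|}+\frac1{1+|z|}. \tag{13}$$
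If the conditional density is at most $Du^\gamma$, the logarithmic term can be omitted from $\bar g$, because $\int_{|z|}^\infty(|z|/r)^\gamma dr/r=1/\gamma$.

Let $x\in[a,b]$, and let $G(s,z)$ vanish for $|s|>2\delta$. Define
$$N(G)^2=\mathbb E\frac{G(T_1-x,Z_1)^2}{w(T_1)^2}=\iint G(s,z)^2\frac{g(z|x+s)}{w(x+s)}\,ds\,dz.$$
Then
$$N(G)^2\le C\min\Big\{\int\|G(\cdot,z)\|^2\bar g(z)dz,\ \int\sup_zG(s,z)^2ds\Big\}. \tag{14}$$

We split $\Psi=\Psi_1+\Psi_2$ according to the two terms of $\psi_L$. Thus
$$\Psi_1(s,z)=W(s)\cos(Ls)\,\frac1z\phi\Big(\frac sz\Big),\qquad\phi(r)=\frac{\log|1+r|}{2\pi^2r},\qquad|\Psi_2(s,z)|\le\frac{|\sin Ls|}{2\pi|s|}.$$
Convolutions of these functions always act on the variable $s$.

**Lemma 4.1.** *We have $\phi\in\mathbb L^p$ for $1<p<\infty$, $\|\phi\|^2=1/(4\pi^2)$, and $\|\phi(\cdot+\sigma)-\phi\|^2\le C|\sigma|$ for all $\sigma$.*

*Proof.* The first claim is clear. The Hilbert transform of $\mathbb 1_{[-1,0]}$ is $\pi^{-1}\log|1+1/y|$, so $\int\log^2|1+1/y|\,dy=\pi^2$. The substitution $y=1/r$ gives the second claim.

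For the third, we may assume $|\sigma|\le1/8$. Since $|\phi'(r)|\le C/|1+r|$, the region $|1+r|>2|\sigma|$ contributes at most $C|\sigma|$. On $|1+r|\le1/2$, the function $\phi(r)+(2\pi^2)^{-1}\log|1+r|$ is bounded. Hence, for $|1+r|\le2|\sigma|$,
$$|\phi(r+\sigma)-\phi(r)|\le C+C\Big|\log\Big|1+\frac\sigma{1+r}\Big|\Big|.$$
This region also contributes at most $C|\sigma|$. □

### 4.3. Proof of Proposition 2.2

*Bias.* We have $\|\Psi_1(\cdot,z)\|_1\le\sqrt{2\delta}\,\|\Psi_1(\cdot,z)\|\le C|z|^{-1/2}$, which is integrable against $\bar g$. Also, $\Psi_2$ is bounded. So Fubini's theorem applies, and (4) gives
$$|\mathbb E\hat{\bar F}_0(x')-\bar F(x')|\le2n^{-2},\qquad x'\in[a-\delta,b+\delta]. \tag{15}$$
By Taylor's formula, the biases of $\hat{\bar F}_h(x)$ and $\hat f_h(x)$ are at most $C(h^{\beta+1}+n^{-2})$ and $C(h^\beta+n^{-2}h^{-1})$ respectively.

*Variance of $\hat{\bar F}_h(x)$.* It is at most $N(K_h\star\Psi)^2/n$. Young's inequality with exponents $(1,2)$ and $(6/5,3/2)$ yields
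$$\|K_h\star\Psi_1(\cdot,z)\|^2\le C\min\big(|z|^{-1},\,h^{-1/3}|z|^{-2/3}\big). \tag{16}$$
Use the first bound in (16) for $|z|>h$ and the second for $|z|\le h$. Then (14) gives $N(K_h\star\Psi_1)^2\le C\log^2n$. The second bound in (14) and Young's inequality give
$$N(K_h\star\Psi_2)^2\le C\int\frac{\sin^2Ls}{s^2}ds\le C\log n. \tag{17}$$
This proves (6).

*Variance of $\hat f_h(x)$.* It is at most $N(K_h'\star\Psi)^2/n$. For $|z|\le h$, Young's inequality gives
$$\|K_h'\star\Psi_1(\cdot,z)\|^2\le Ch^{-7/3}|z|^{-2/3}.$$
For $|z|>h$, we use $\int K_h'=0$, Lemma 4.1 and (12):
$$\|K_h'\star\Psi_1(\cdot,z)\|^2\le\frac C{h^2}\sup_{|\sigma|\le h}\|\Psi_1(\cdot+\sigma,z)-\Psi_1(\cdot,z)\|^2\le C\Big(\frac1{hz^2}+\frac{L^2}{|z|}\Big).$$
By (14), $N(K_h'\star\Psi_1)^2\le C(h^{-2}\log n+\log^4n)$.

Next, $\Psi_2(\cdot,z)$ is the product of two factors. One is bounded by $L$ and has Lipschitz constant at most $CL^2$. The other is a bounded step function whose only jump is at $s=-z$. Therefore
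$$|K_h'\star\Psi_2(s,z)|\le C\big(L^2+Lh^{-1}\mathbb 1_{|s+z|\le h}\big)\mathbb 1_{|s|\le2\delta}.$$
Applying (14) to each term gives $N(K_h'\star\Psi_2)^2\le C(L^4+L^2/h)$. Since $h\le\log^{-2}n$, the terms $\log^4n$, $L^4$ and $L^2/h$ are all $O(h^{-2})$. This proves (7).

For the last assertion, repeat the two integrations in $z$ without the logarithmic term of $\bar g$. They give $N(K_h\star\Psi_1)^2\le C\log n$ and $N(K_h'\star\Psi_1)^2\le Ch^{-2}$. □

### 4.4. Proof of Theorem 2.1

Let $h=h_n$ and $\mathcal L=\log(1/h)\sim\log n/(2\beta+2)$. The squared bias is $O(\log n/n)$, and the summands of $\hat{\bar F}_h(x)$ have bounded mean. Put $\Gamma=K_h\star\Psi_1$. By (17), it is enough to prove that
$$N(\Gamma)^2=\Big(\frac{f(x)}{4\pi^2w(x)}+o(1)\Big)\mathcal L^2. \tag{18}$$
Let $\mathcal Z_n=\{z:h\log n\le|z|\le\log^{-2}n\}$. By (13) and (16), the values $z\notin\mathcal Z_n$ contribute $O(\log n\,\log\log n)$ to $N(\Gamma)^2$.

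For $z\in\mathcal Z_n$, a change of variable gives
$$z\,\Gamma(zr,z)=\Big(K_{h/|z|}\star\big[W(z\,\cdot)\cos(Lz\,\cdot)\,\phi\big]\Big)(r).$$
Both $h/|z|$ and $L|z|$ are $O(1/\log n)$. By (12) and the continuity of translations in $\mathbb L^2$, this function of $r$ tends to $\phi$ in $\mathbb L^2$, uniformly in $z\in\mathcal Z_n$.

Now let
$$\varrho(s,z)=\frac{g(z|x+s)}{w(x+s)\log(1/|z|)}.$$
By (13), $\varrho$ is bounded for $|s|\le2\delta$ and $z\in\mathcal Z_n$. Let $\omega$ be a common modulus of continuity on $I$ for the elements of $\Sigma$. For $t\in[a-2\delta,b+2\delta]$ and $|z|\le\rho\le\delta$,
$$\big|g(z|t)-f(t)\log(\rho/|z|)\big|\le\omega(\rho)\log(\rho/|z|)+1/\rho.$$
Letting $z\to0$ and then $\rho\to0$, we see that $\varrho(s,z)\to f(x)/w(x)$ as $z\to0$. This holds uniformly in $|s|\le|z|^{1/2}$, $x$ and $f$. Hence, uniformly on $\mathcal Z_n$,
$$|z|\int\Gamma(s,z)^2\varrho(s,z)ds=\int\big(z\Gamma(zr,z)\big)^2\varrho(zr,z)dr=\|\phi\|^2\frac{f(x)}{w(x)}+o(1).$$
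Since $\int_{\mathcal Z_n}|z|^{-1}\log(1/|z|)dz\sim\mathcal L^2$ and $\|\phi\|^2=1/(4\pi^2)$, we obtain (18). □

### 4.5. Proof of Proposition 2.3

The bounds (13)–(15) and the limit of $\varrho$ use only the continuity of $f$ on $[a-3\delta,b+3\delta]$. By (15), we may center $\hat{\bar F}_0(x)$ at its mean. Let $\varepsilon_1=n^{-1/2}\log^{-3}n$ and $\varepsilon_2=n^{-1/2}$, and split
$$\Psi=\Psi_2+\Psi_1\mathbb 1_{|z|\le\varepsilon_1}+\Psi_1\mathbb 1_{\varepsilon_1<|z|\le\varepsilon_2}+\Psi_1\mathbb 1_{|z|>\varepsilon_2}.$$
This gives four centered empirical means.

The first has variance $O(\log n/n)$, as in (17). For small $z$,
$$\|\Psi_1(\cdot,z)\|_1\le\int_{|r|\le1/|z|}|\phi|\le C\log^2(1/|z|).$$
So the second has first absolute moment $O(\varepsilon_1\log^3n)=O(n^{-1/2})$. By (14), the third has variance $O(n^{-1}\log n\log\log n)$. These three terms are $o_P(\log n/\sqrt n)$.

Consider the uncentered summand of the fourth term. Its mean is bounded. The argument for (18), without $K_h$ and with $\mathcal Z_n=\{\varepsilon_2<|z|\le\log^{-2}n\}$, shows that its second moment is equivalent to
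$$\frac{f(x)}{4\pi^2w(x)}\log^2\frac1{\varepsilon_2}=\frac{f(x)}{16\pi^2w(x)}\log^2n.$$
Since $\phi\in\mathbb L^4$, its fourth moment is at most $C\int_{|z|>\varepsilon_2}|z|^{-3}\bar g(z)dz\le Cn\log n$. The Lyapunov ratio is therefore $O(\log^{-3}n)$, and the result follows. □

### 4.6. Proof of Theorem 2.2 and of Theorem 3.1 (i)

One prior gives all four lower bounds. For Theorem 2.2, take $a=b=x_0$. The statements do not involve $\delta$, so we may take it small enough that $f_0>0$ on $[a-3\delta,b+3\delta]$. Constants may now depend on $f_0$, $\varepsilon$ and $\delta$.

#### 4.6.1. The information carried by one observation

Let $\chi$ be a smooth function supported in $[-\delta/2,\delta/2]$, with $\int\chi=0$. Put
$$\Pi(s)=\int_s^\infty\chi,\qquad\Lambda(z)=\max\Big(\log\frac{2\delta}{|z|},\log\frac43\Big),$$
$$q(t)=\int\frac{A\chi(t,z)^2}{\Lambda(z)}dz,\qquad Q(\chi)=\int q(t)dt.$$

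**Lemma 4.2.** *(a) If $f\ge\alpha>0$ on $[x-3\delta,x+3\delta]$, then for every $t\in\mathbb R$,*
$$\int\frac{A\chi(t-x,z)^2}{Af(t,z)}dz\le\frac1\alpha\Big(q(t-x)\mathbb 1_{|t-x|\le\delta}+C\|\Pi\|^2\Big).$$

*(b) We have $Q(\chi)=\int|\chi^*(\xi)|^2\mu(\xi)d\xi$, where*
$$\mu(\xi)\le\frac C{|\xi|\log(2+|\xi|)},\qquad\limsup_{|\xi|\to\infty}\ \mu(\xi)\,|\xi|\log|\xi|\le1.$$

*(c) For all $t\in\mathbb R$ and $h>0$,*
$$h\sum_{j\in\mathbb Z}q(t-jh)\le\bar Q:=Q(\chi)+2h\sqrt{Q(\chi)Q(\chi')}.$$

*Proof.* (a) We may take $x=0$. If $|t|\le\delta$, then $A\chi(t,z)=0$ for $|z|>3\delta/2$. For the other values of $z$, $Af(t,z)\ge\alpha\int_{|z|}^{2\delta}dr/r=\alpha\Lambda(z)$. This gives the first term.

If $|t|>\delta$, assume by symmetry that $t=-d$ with $d>\delta$. Then $A\chi(t,z)$ vanishes unless $0<z\le d+\delta/2$. For such $z$,
$$Af(t,z)\ge\alpha\int_{d+\delta/2}^{d+\delta}\frac{dr}r\ge\frac{\alpha\delta}{4d},\qquad A\chi(t,z)=\frac{\Pi(z-d)}z-\int_z^\infty\frac{\Pi(r-d)}{r^2}dr.$$
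Now $\Pi(r-d)=0$ for $r<d/2$, and $\|\Pi\|_1^2\le\delta\|\Pi\|^2$. Hence $\int A\chi(t,z)^2dz\le C\|\Pi\|^2/d^2$, and (a) follows.

(b) For fixed $z$, $A\chi(\cdot,z)$ is the convolution of $\chi$ with an $\mathbb L^2$ function. The Fourier transform of this function has modulus $\mathcal E(|\xi z|)$, where
$$\mathcal E(y)=\Big|\int_y^\infty\frac{e^{ir}}r\,dr\Big|\le\frac2y.$$
Plancherel's formula gives the stated expression of $Q(\chi)$, with
$$\mu(\xi)=\frac1{\pi|\xi|}\int_0^\infty\frac{\mathcal E(y)^2}{\Lambda(y/|\xi|)}dy.$$
Applied to $r^{-1}\mathbb 1_{r>1}$, it also gives $\int_0^\infty\mathcal E^2=\pi$. Thus $\mu(\xi)\le C/|\xi|$. As $|\xi|\to\infty$, we have $\Lambda(y/|\xi|)\ge(1+o(1))\log|\xi|$ for $y\le\log^2|\xi|$, while the rest of the integral is $O(\log^{-2}|\xi|)$. Both claims on $\mu$ follow.

(c) If $u$ is $C^1$ and $s$ lies in an interval $J$ of length $h$, then $hu(s)^2\le\int_Ju^2+2h\int_J|uu'|$. Summing over intervals,
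$$h\sum_ju(t-jh)^2\le\|u\|^2+2h\|u\|\,\|u'\|.$$
Apply this to $u=A\chi(\cdot,z)$, whose derivative is $A\chi'(\cdot,z)$. Then integrate against $dz/\Lambda(z)$ and use the Cauchy–Schwarz inequality. □

Part (c) bounds, whatever the origin, the total information that one observation gives on all translates of $\chi$. This is why the lower bound holds for every design.

#### 4.6.2. The prior

Let $h=h_n$, $\mathcal L=\log(1/h)$ and $x_j=a+jh$. Let $B$ be a smooth density supported in $[-1/2,1/2]$ with $B(0)>0$. Let $B_0$ be a fixed smooth density supported in $[a-\delta,b+\delta]$. Define
$$f_\theta=f_0+\sum_{j:\,x_j\in[a-\delta,b+\delta]}\theta_j\Big[B\Big(\frac{\cdot-x_j}h\Big)-hB_0\Big],\qquad|\theta_j|\le\tau:=ch^\beta.$$
There are $O(1/h)$ bumps, and they do not overlap. Hence $\|f_\theta-f_0\|_{(\beta)}\le Cc$ and $\|f_\theta-f_0\|_\infty\le Cch^\beta$. For $c$ small and $n$ large, every $f_\theta$ is therefore a density in $\mathcal V_\varepsilon(f_0)$. We give $\theta$ the prior of Lemma 5.1 and write $\mathbf E$ for the joint expectation. The maximal risks are at least the Bayes risks.

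Let $(v_k)$ satisfy $\sum v_k=0$ and $v_k=0$ for $|k|h>\delta/4$. Put $\chi=\sum_kv_kB(\cdot/h-k)$. For $x_j\in[a,b]$, moving each $\theta_{j+k}$ at speed $v_k$ moves $f_\theta$ at speed $\chi(\cdot-x_j)$. It moves $\bar F_\theta$ at speed $\Pi(\cdot-x_j)$.

For any sequential design, the likelihood ratio with respect to $f_0$ is $\prod_iAf_\theta(T_i,Z_i)/Af_0(T_i,Z_i)$. The score in the above direction is
$$\sum_{i=1}^n\frac{A\chi(T_i-x_j,Z_i)}{Af_\theta(T_i,Z_i)}.$$
For fixed $n$, its terms are bounded, because $|\chi(\cdot-x_j)|$ is at most a multiple of $f_\theta$. They are martingale differences, because $\int A\chi(t,z)dz=\int\chi=0$.

Let $\alpha_j$ be the infimum of $f_\theta(x)$ over all $\theta$ and $|x-x_j|\le3\delta$. For large $n$, the $\alpha_j$ are bounded above and bounded away from $0$. Lemmas 5.1 and 4.2 (a) give, for all $x$ and all estimators,
$$\mathbf E\big(\hat S(x)-\bar F_\theta(x)\big)^2\ge\frac{\Pi(x-x_j)^2}{D_j},\qquad\mathbf E\big(\hat f(x)-f_\theta(x)\big)^2\ge\frac{\chi(x-x_j)^2}{D_j}, \tag{19}$$
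where
$$D_j=\frac1{\alpha_j}\sum_{i=1}^n\mathbf E\big[q(T_i-x_j)\mathbb 1_{|T_i-x_j|\le\delta}\big]+Cr_n,\qquad r_n=n\|\Pi\|^2+\tau^{-2}\sum_kv_k^2.$$

In the setting of Theorem 2.2, put $\bar w=\sup_{|t-x_0|\le\delta}w(t)$. Then
$$D_0\le n\bar w\bar Q/\alpha_0+Cr_n. \tag{20}$$

In the setting of Theorem 3.1, let $\sum'$ denote the sum over those $j$ for which $[x_j-h/2,x_j+h/2]\subset[a,b]$. Lemma 4.2 (c) gives $h\sum'\alpha_jD_j\le n\bar Q+Cr_n$ for every design. By the Cauchy–Schwarz inequality,
$$h{\sum}'\frac1{D_j}\ge\frac{\big(h\sum'\sqrt{\alpha_j}\big)^2}{n\bar Q+Cr_n}. \tag{21}$$
It remains to choose the directions.

#### 4.6.3. Proof of (8) and (10)

Let $M=\lfloor\delta/(4h)\rfloor$. Take $v_k=\log(M/|k|)/(kh)$ for $1\le|k|\le M$, and $v_k=0$ otherwise. For $|s|\le h/2$,
$$\Pi(s)=\sum_{k=1}^M\frac{\log(M/k)}k\sim\frac{\mathcal L^2}2. \tag{22}$$
Writing $\log(M/k)=\int_k^Mdr/r$, we get
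$$\chi^*(\xi)=2iB^*(h\xi)\int_1^MS_r(h\xi)\frac{dr}r,\qquad S_r(y)=\sum_{1\le k\le r}\frac{\sin ky}k.$$
For $0<y\le\pi$, we have $|S_r(y)|\le ry$, and Abel summation gives $|S_r(y)-(\pi-y)/2|\le\pi/(ry)$. Using the first bound for $r\le1/y$ and the second for $r>1/y$,
$$\Big|\int_1^MS_r(y)\frac{dr}r\Big|\le\frac\pi2\log^+(M|y|)+C\min(1,M|y|).$$
The left side is even and $2\pi$-periodic, and the right side is nondecreasing in $|y|$. So the bound holds for all real $y$. As $Mh\le1$,
$$|\chi^*(\xi)|\le|B^*(h\xi)|\big(\pi\log^+|\xi|+C\min(1,|\xi|)\big).$$
Now $|B^*|\le1$ and $B^*$ decays rapidly. Lemma 4.2 (b) therefore yields
$$Q(\chi)\le(2\pi^2+o(1))\int_1^{1/h}\frac{\log\xi}\xi\,d\xi=(\pi^2+o(1))\mathcal L^2,\qquad h^2Q(\chi')=O(\mathcal L).$$
Moreover,
$$\|\Pi\|^2=\frac1{2\pi}\int\frac{|\chi^*(\xi)|^2}{\xi^2}d\xi=O(1),\qquad\tau^{-2}\sum_kv_k^2=O(h^{-2\beta-2}\mathcal L^2)=O(n\mathcal L).$$
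Hence
$$\bar Q\le(\pi^2+o(1))\mathcal L^2,\qquad r_n=o(n\mathcal L^2). \tag{23}$$
By (19)–(23), the pointwise and integrated Bayes risks are respectively at least
$$(1+o(1))\frac{\alpha_0}{\bar w}\,\frac{\mathcal L^2}{4\pi^2n}\qquad\text{and}\qquad(1+o(1))\Big(h{\sum}'\sqrt{\alpha_j}\Big)^2\frac{\mathcal L^2}{4\pi^2n}.$$
Finally, $\mathcal L^2/(4\pi^2)\sim c_\beta\log^2n$. Let $n\to\infty$ and then $\delta\to0$. The continuity of $f_0$ and $w$ gives (8) and (10).

#### 4.6.4. Proof of (9) and (11)

Take $v_0=1$, $v_1=-1$, and $v_k=0$ otherwise. Then $|\chi^*(\xi)|\le h^2|\xi|\,|B^*(h\xi)|$ and $\|\Pi\|^2\le Ch^3$. Splitting the integral in Lemma 4.2 (b) at $|\xi|=h^{-1/2}$, we get
$$Q(\chi)+h^2Q(\chi')\le Ch^2/\mathcal L.$$
By the choice of $h$,
$$n\bar Q+r_n\le C\big(nh^2/\mathcal L+h^{-2\beta}\big)\le Ch^{-2\beta}.$$
For $|s|\le h/2$, we have $\chi(s)=B(s/h)$. So (19)–(21) show that both Bayes risks are at least a positive constant times $h^{2\beta}=(\log n/n)^{\beta/(\beta+1)}$. □

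### 4.7. Proof of Theorem 3.1 (ii)

Fix $\eta>0$. For every continuous $u\ge0$ on $[a,b]$, there is a density $w$, continuous and positive on $I$, such that
$$\int_a^b\frac uw<\Big(\int_a^b\sqrt u\Big)^2+\eta.$$
Indeed, take $w$ proportional to $\sqrt u+\eta'$ on $[a,b]$, with $\eta'$ small and with little mass outside $[a,b]$. For fixed $w$, this inequality defines an open set of functions $u$ in the uniform norm. By the Arzelà–Ascoli theorem, there are finitely many densities $w_1,\dots,w_p$ such that each $f\in\Sigma$ satisfies it with at least one of them.

Draw the first $n_1=\lceil\sqrt n\rceil$ origins uniformly on $I$, and compute $\hat f_{h_{n_1}}$ from these observations. Choose $\hat\jmath$ minimizing $\int_a^b\hat f_{h_{n_1}}/w_j$. By (7), with probability tending to $1$ uniformly on $\Sigma$,
$$\int_a^b\frac f{w_{\hat\jmath}}\le\Big(\int_a^b\sqrt f\Big)^2+2\eta.$$
The left side is always bounded by a constant depending on $\eta$.

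Draw the other $n-n_1$ origins from $w_{\hat\jmath}$. Let $\hat S_n$ be the estimator of Theorem 2.1 built on this second sample. Applying that theorem conditionally on the first stage, we obtain
$$\limsup_{n\to\infty}\ \sup_{f\in\Sigma}\Big[\frac n{\log^2n}\mathbb E_f\int_a^b(\hat S_n-\bar F)^2-c_\beta\Big(\int_a^b\sqrt f\Big)^2\Big]\le2c_\beta\eta.$$
Letting $\eta=\eta_n$ tend to $0$ slowly enough ends the proof. □

## 5. Appendix

**A cosine transform.** For $d>0$ and $\lambda\in\mathbb R$,
$$\int_0^\infty\log\Big|\frac{s+d}{s-d}\Big|\frac{\cos\lambda s}s\,ds=\pi\Big(\frac\pi2-\operatorname{Si}(|\lambda|d)\Big). \tag{24}$$
Indeed, for $s>0$ with $s\ne d$, integration by parts and Frullani's integral give
$$\int_0^\infty\Big(\frac\pi2-\operatorname{Si}(\lambda d)\Big)\cos(\lambda s)\,d\lambda=\frac1s\int_0^\infty\frac{\sin\lambda d\,\sin\lambda s}\lambda\,d\lambda=\frac1{2s}\log\Big|\frac{s+d}{s-d}\Big|.$$
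Inverting the cosine transform in $\mathbb L^2$ yields (24), since both sides are continuous in $\lambda$.

**Young's inequality.** If $p,p'\ge1$ and $1/p+1/p'=3/2$, then $\|u\star v\|\le\|u\|_p\|v\|_{p'}$.

**The van Trees inequality.** We use the following special case (see Gill and Levit (1995)).

**Lemma 5.1.** *Let $\theta\in\mathbb R^d$ have independent coordinates with density $\tau^{-1}\cos^2(\pi y/(2\tau))$ on $[-\tau,\tau]$. Let the data have a positive density $p_\theta$ with respect to a fixed measure. Assume that $p_\theta$ is continuously differentiable in $\theta$, with bounded score. Then, for every affine function $\Phi$, every nonzero $v\in\mathbb R^d$ and every estimator $\hat\Phi$,*
$$\mathbf E\big(\hat\Phi-\Phi(\theta)\big)^2\ge\frac{(\partial_v\Phi)^2}{\mathbf E(\partial_v\log p_\theta)^2+\pi^2\tau^{-2}\sum_kv_k^2}.$$
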